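# Polynomially many random decision trees determine all the others

Claude

*Autonomous unpublished manuscript*

## Abstract

We study forests of completely random decision trees whose leaves store exact or noisy counts. Private versions of these forests divide the privacy budget among the trees, so each new tree adds noise. We prove that this cost has a ceiling. For every dataset with $m$ attributes, $\mathrm{poly}(m,h,1/\alpha)$ trees of height $h$ suffice to predict the leaf frequencies of a fresh random tree to root-mean-square error $\alpha$. The algorithm runs in polynomial time and tolerates noise.

The same method privately releases $h$-way marginals with average error $\alpha$ in fully polynomial time, from $\sqrt m\cdot\mathrm{poly}(h/\alpha)$ records. The best earlier running time known to us is $m^{O(\log(1/\alpha))}$, and the factor $\sqrt m$ is optimal.

Without enough noise, the method recovers the records themselves. Every dataset of $n$ records can be reconstructed to relative Hamming error $\epsilon$ as soon as $h>\log_2 n$. Up to polynomial factors, $(2+\log n/(\epsilon h))^{\Theta(\log n)}$ exact trees are necessary and sufficient.

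## 1 Introduction

A completely random decision tree is drawn before the data are seen, and only the counters in its leaves depend on the training set. This makes such trees convenient for differential privacy. Bojarski, Choromanska, Choromanski and LeCun [1] analyze forests of $k$ such trees, with and without Laplace noise of scale proportional to $k$ in the counters. Their central concern is that adding trees forces more noise into every tree.

That conflict assumes that each tree discloses something new. In this paper we ask how long this remains true. With $m$ attributes and height $h$ there are $(2m)^h$ possible root-to-leaf paths. When $h$ is logarithmic, a forest of polynomial size contains a vanishing fraction of them, and a fresh tree typically shares no leaf with it.

Our main theorem shows that such a forest nevertheless determines the counts of the fresh tree, and that they can be computed efficiently. It makes no assumption on the data, and the number of trees does not grow with the number of records. The theorem has two consequences.

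The first concerns the private setting. After polynomially many trees have been released with the noise of [1], any number of further trees can be filled in by post-processing. Running our algorithm directly on the data is more economical. It releases $h$-way marginals with average error $\alpha$ in time polynomial in $m$, $h$ and $1/\alpha$, with the optimal dependence of the sample size on $m$. To our knowledge, no fully polynomial algorithm was known for this task.

The second concerns forests with little or no noise. Counts are integers, so sufficiently accurate predictions can be rounded and assembled into records. We obtain a polynomial-time reconstruction attack that works on every dataset and needs no side information. We also prove lower bounds on the height and the number of trees that any attack needs.

Our accuracy guarantees are averages over a random tree or marginal, and our polynomials have large degree. We do not claim a practical attack on the $O(\log n)$ trees that [1] uses for classification.

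Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 gives the algorithms. The results are stated in Section 5, and Section 6 concludes. The remaining proofs are in the Supplementary Material.

## 2 Prior work

Completely random trees were studied by Fan et al. [2] and made private by Jagannathan et al. [3], who perturb the leaf counters. Error bounds for three voting rules appear in [1]. Later forests improve the mechanism [4, 5], but each additional tree still consumes either data or privacy budget.

Leaf counts are marginal queries. General mechanisms answer all of them from a small dataset, but take time exponential in $m$ [6]. Faster algorithms use time and data $m^{\tilde O(\sqrt h)}$ at fixed accuracy [7, 8], or time $m^{O(h)}$ and about $m^{\lceil h/2\rceil/2}$ records [9]. These handle worst-case queries or arbitrary query distributions, which we do not.

For average error under product distributions, Gupta et al. [10] obtained time $m^{\mathrm{poly}(1/\alpha)}$, and Cheraghchi et al. [11] improved this to $m^{O(\log(1/\alpha))}$. Feldman and Kothari [12] proved the latter bound for uniformly random $h$-way marginals. Their polynomial bound applies when the conjunction is uniform among those of all sizes.

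Classical reconstruction attacks recover a secret column when the rest of each record is known [13, 14]. Ferry et al. [15] recover whole records from random forests by constraint programming and show that their general formulation is NP-hard. Gorgé et al. [16] extend the experiments to private forests, and [17] studies the recovery of labels from boosted trees. We know of no earlier polynomial-time guarantee for recovering arbitrary datasets from a forest.

A related problem is population recovery from erased samples [18, 19]. When only $O(\log n)$ coordinates of each sample survive, the bounds in those works are at best quasi-polynomial. We borrow the partial identifiers of [18].

Our main tool compresses a tensor one factor at a time. This idea comes from tensor trains [20] and the tomography of matrix product states [21]. Liu and Li [22] and Diakonikolas and Kane [23] use it for the moments of mixtures with few components. Bakshi et al. [24] use an eigenvalue threshold like ours for agnostic tomography.

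Two facts make the idea work here. A single tree estimates the relevant tensors with variance independent of $m$ in every direction. Moreover, the compression error does not depend on the number of records, which is essential for privacy. We rely on the positivity of counts and on the inner nodes of the trees. For general noisy tensors of order $h$, efficient completion is believed to need about $m^{h/2}$ entries [25].

## 3 Preliminaries

### 3.1 Differential privacy

The dataset size $n$ is public. Two datasets are neighbors if they differ in one record.

**Definition 3.1.** An algorithm $\mathcal K$ is $(\eta,\delta)$-differentially private if
$$\mathbb P(\mathcal K(\mathcal D)\in S)\le e^\eta\,\mathbb P(\mathcal K(\mathcal D')\in S)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $S$. When $\delta=0$ we call it $\eta$-differentially private.

**Theorem 3.1** (See [26, 27].)

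1. Adding independent Laplace noise of scale $\Delta/\eta$ to a vector of $\ell_1$-sensitivity $\Delta$ is $\eta$-differentially private.
2. Suppose that $N(0,\varsigma^2)$ noise is added to every coordinate of $r$ adaptively chosen vectors, each of $\ell_2$-sensitivity $\Delta$. The result is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private, where $\rho=r\Delta^2/(2\varsigma^2)$.

### 3.2 The model

The dataset consists of $n\ge2$ records $x_i\in\{0,1\}^m$ with labels $y_i\in\{+,-\}$. Repetitions are allowed. We write $\log$ for $\log_2$ and put $d=\lfloor\log n\rfloor$. The parameters $\alpha,\beta,\epsilon$ lie in $(0,1)$, and $C$ denotes a sufficiently large absolute constant.

A *random tree* is a complete binary tree of height $h\ge1$ in which each inner node tests an independent, uniformly random attribute. For numerical attributes, [1] draws each threshold from the attribute's full range. On an evenly spaced grid of $q+1$ values, that is our model with $mq$ binary attributes.

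For each leaf and label, the tree reports the number of records plus noise. Given the trees, the noise variables are independent, with mean zero and variance at most $\sigma^2$. Exact counts correspond to $\sigma=0$.

We treat the two labels separately, so fix one of them. A *word* of length $\ell$ is a sequence $w=((j_1,b_1),\dots,(j_\ell,b_\ell))$ of attributes and bits, also written $(J,b)$. Let $p(w)$ be the number of records with the fixed label and with $x_{j_s}=b_s$ for all $s$, divided by $n$. We call $p(J,\cdot)$ the *table* on $J$.

Every node $v$ of a tree has a word $w(v)$, read along its path. A given word of length $\ell$ occurs in a random tree with probability $m^{-\ell}$.

**Definition 3.2.** An *$\alpha$-synopsis* is a function $\hat p$ on words of length $h$, computable in time $\mathrm{poly}(m,h,1/\alpha)$, such that
$$\mathbb E_{J\in[m]^h}\sum_{b\in\{0,1\}^h}\big(\hat p(J,b)-p(J,b)\big)^2\le\alpha^2 .\tag{1}$$

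The left side equals the expected sum of squared errors over **all** leaves of a fresh random tree.

**Definition 3.3.** An *$\epsilon$-reconstruction* is a list of $n$ labeled records that can be matched bijectively with the dataset, so that matched records have equal labels and differ in at most $\epsilon m$ attributes.

Define $z_i\in\mathbb R^{2m}$ by $z_i(j,b)=m^{-1/2}\mathbf 1\{x_{ij}=b\}$ if record $i$ has the fixed label, and by $z_i=0$ otherwise. Then $\|z_i\|\le1$, and the tensor
$$M_\ell=\frac1n\sum_{i=1}^n z_i^{\otimes \ell}\tag{2}$$
has entries $M_\ell(w)=m^{-\ell/2}p(w)$. Norms of tensors are Euclidean unless marked "op". Thus (1) says that $\|m^{-h/2}\hat p-M_h\|\le\alpha$.

Running times count real arithmetic operations, with polynomial cost for an eigendecomposition.

## 4 Algorithms

Algorithm 1 applies to the tensors (2) of any vectors in the unit ball of $\mathbb R^D$. For trees, $D=2m$.

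> **Algorithm 1: Completion**
>
> **Input:** $h$, $\alpha$. Put $\tau=\alpha^2/(4h)$, $t=\lfloor h/2\rfloor$ and $W_0=(1)$.
>
> **For** $s=1,\dots,t$:
> 1. Let $V_s=W_{s-1}\otimes I_D$.
> 2. Obtain a symmetric estimate $\hat G_s$ of $G_s=(V_s\otimes V_s)M_{2s}$, viewed as a square matrix.
> 3. Let the rows of $P_s$ be orthonormal eigenvectors of $\hat G_s$ for all eigenvalues above $2\tau$. Abort if there are more than $1/\tau$ of them.
> 4. Let $W_s=P_sV_s$.
>
> Let $B=W_t\otimes W_t$ for even $h$, and $B=W_t\otimes W_t\otimes I_D$ for odd $h$. Obtain an estimate $\hat K$ of $K=BM_h$.
>
> **Output:** $P_1,\dots,P_t$ and $\hat K$, which represent $\hat M=B^\top\hat K$.

If some $P_s$ has no rows, the output represents zero. The matrices $V_s,W_s,B$ have orthonormal rows and are never written out. Let $P_s[w_s]$ be the block of columns of $P_s$ belonging to the letter $w_s$. The column of $W_s$ indexed by $w$ is $P_s[w_s]\cdots P_1[w_1]$, so $\hat p=m^{h/2}\hat M$ is given by
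$$\hat p(w)=m^{h/2}\,P_1[w_1]^\top\cdots P_t[w_t]^\top\,\hat K\,P_t[w_{2t}]\cdots P_1[w_{t+1}].\tag{3}$$
For odd $h$, the matrix $\hat K$ in (3) is the slice indexed by $w_h$.

The algorithm needs $t+1\le h$ estimates. We consider two ways to supply them.

- **Forest version.** Let $\tilde n_v$ be the sum of the reported counts below node $v$. For one tree, put
$$Z_\ell=\frac{m^{\ell/2}}{n}\sum_{v\text{ at depth }\ell}\tilde n_v\,e_{w(v)},\tag{4}$$
where $e_w$ is a standard basis tensor. For each estimate, replace $M_\ell$ by the average of $Z_\ell$ over a new batch of $\lfloor k/h\rfloor$ trees.
- **Gaussian version.** Compute $G_s$ or $K$ from the data and add independent $N(0,\varsigma^2)$ noise to each entry, where
$$\varsigma=\frac{\tau^{3/2}}{2\sqrt D+\sqrt{2\ln(h/\beta)}}.$$

Both versions symmetrize the estimate of $G_s$. The work is polynomial per tree node or per record. In the Gaussian version this follows from the recursion $W_sz^{\otimes s}=P_s(W_{s-1}z^{\otimes(s-1)}\otimes z)$.

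> **Algorithm 2: Reconstruction** (run for each label)
>
> **Input:** a forest of height $h\ge d+1$, and $\epsilon$.
>
> 1. Compute a synopsis with the forest version of Algorithm 1.
> 2. Draw a list $J$ of $T=\lceil(2/\epsilon)\ln(10n^2)\rceil$ independent uniform attributes.
> 3. For each $j\in[m]$, round the synopsis to get exact tables on short sublists of $(J,j)$. Assemble these into the table on $(J,j)$.
> 4. Group the records by their values on $J$. For each group, output its coordinatewise majority, repeated as many times as the group has members.

Section 7.3 specifies the accuracy needed in step 1 and the details of step 3.

## 5 Theoretical results

We begin with two results that serve both settings. The first is deterministic.

**Theorem 5.1.** Let $z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^D$. Suppose that $\|\hat G_s-G_s\|_{\rm op}\le\tau$ for every $s$ and that $\|\hat K-K\|^2\le\tau$. Then Algorithm 1 does not abort, and $\|\hat M-M_h\|\le\alpha$.

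No rank assumption is made. The second result is our main theorem.

**Theorem 5.2.** For every dataset and every height $h$, the forest version of Algorithm 1 returns an $\alpha$-synopsis with probability at least $1-\beta$, provided that
$$k\ \ge\ \frac{2^{11}m^2h^6}{\alpha^8\beta}\Big(1+\frac{2^h\sigma^2}{n^2}\Big).$$
Its running time is polynomial in $m$, $1/\alpha$ and the size of the forest.

Estimating each table separately would take on the order of $\binom mh$ trees. Here the exponent of $m$ is 2 at every height.

### 5.1 Non-differentially-private setting

This subsection covers exact counts and noise that is too small to protect the data.

**Theorem 5.3.** Let $h\ge d+1$ and
$$k\ \ge\ (1+2^h\sigma^2)\,(mh)^6\Big(2+\frac{\log n}{\epsilon h}\Big)^{C\log n}.$$
For every dataset, Algorithm 2 returns an $\epsilon$-reconstruction with probability at least $2/3$, in time polynomial in the size of the forest. On the same event the reconstruction is exact if distinct records differ in more than $\epsilon m$ attributes.

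For fixed $\epsilon$, it follows that $(1+\sigma^2)\,\mathrm{poly}(n,m)$ trees of height $d+1$ suffice. With exact counts and $h=\Theta(\log n/\epsilon)$, the number of trees is also polynomial in $1/\epsilon$.

The next theorem applies to all attacks, regardless of running time.

**Theorem 5.4.** Suppose that an algorithm returns an $\epsilon$-reconstruction of every dataset with probability at least $2/3$. Let the counts be exact or carry Laplace noise of variance $\sigma^2$.

1. If $2\epsilon m<\lfloor m/(d+1)\rfloor$, then $h\ge d+1$.
2. If $d/(10m)\le\epsilon\le1/40$, then $h>d/5$ and
$$k\ \ge\ \frac{1+\sigma^2}{24n^3}\,\max\Big\{1,\frac{d}{544\,\epsilon h}\Big\}^{d/5}.$$

Thus for small $\epsilon$, Algorithm 2 works at exactly the smallest possible height. Now take $h\ge d+1$ and $\epsilon$ as in part 2, and suppose that $\sigma=0$ or $h=O(\log n)$. The two theorems then determine the number of trees, up to polynomial factors in $n,m,h$, as
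$$(1+\sigma^2)\Big(2+\frac{\log n}{\epsilon h}\Big)^{\Theta(\log n)}.$$

The algorithms of [1] publish less than the counters. A leaf shows $\theta=\tilde n^+/(\tilde n^++\tilde n^-)$, or a uniform number in $[0,1]$ if a counter is negative or both vanish. For separated records, this already suffices.

**Theorem 5.5.** Suppose that every two of the $n$ records differ in more than $\epsilon m$ attributes. Let only the values $\theta$ be published, with Laplace noise of scale $\lambda=0$ or $\lambda\ge4$ in the counters. If
$$h\ge \frac C\epsilon\log\frac{nm}{\epsilon}\qquad\text{and}\qquad k\ge(1+2^h\lambda^4)(nmh)^C,$$
then the dataset can be recovered exactly with probability at least $2/3$, in time polynomial in the size of the forest.

The proof of Theorem 5.3 also applies to population recovery.

**Corollary 5.6.** Suppose that each sample is a uniformly random member of an unknown multiset of $n$ strings in $\{0,1\}^m$, with each coordinate revealed independently with probability $\mu\ge C\log n/(\epsilon m)$. Then an $\epsilon$-reconstruction can be found with probability at least $2/3$, using $\mathrm{poly}(n,m,1/\epsilon)$ samples and time.

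### 5.2 Differentially-private setting

We first show that the cost of the Laplace mechanism of [1, 3] stops growing with the number of trees.

**Theorem 5.7.** Release the counters of $k=\lceil2^{12}m^2h^6/(\alpha^8\beta)\rceil$ random trees with Laplace noise of scale $2k/\eta$. This release is $\eta$-differentially private. If $n\ge2^{(h+3)/2}k/\eta$, then for each label it yields an $\alpha$-synopsis with probability at least $1-\beta$.

*Proof.* Replacing a record changes at most two counters per tree, each by one, so Theorem 3.1 gives privacy. We have $\sigma^2=8k^2/\eta^2$, and hence $2^h\sigma^2/n^2\le1$. Now apply Theorem 5.2. ∎

The synopsis fills in any number of further trees, each with guarantee (1), without touching the data again.

If the curator runs Algorithm 1 directly, far fewer records are needed and the exponential dependence on $h$ disappears.

**Theorem 5.8.** Let $0<\eta\le1$ and $0<\delta\le1/e$. Let each record supply a vector in the unit ball of $\mathbb R^D$, and suppose that
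$$n\ \ge\ C\,\frac{h^2\sqrt{(D+\ln(h/\beta))\ln(1/\delta)}}{\alpha^3\eta}.$$
Then the Gaussian version of Algorithm 1 is $(\eta,\delta)$-differentially private and runs in time $n\cdot\mathrm{poly}(D,h,1/\alpha)$. With probability at least $1-\beta$ it satisfies $\|\hat M-M_h\|\le\alpha$. With the vectors of Section 3.2, it returns an $\alpha$-synopsis.

Each round of this version is a private principal component analysis in the manner of [28]. Already for $h=1$, fingerprinting bounds require $n=\Omega(\sqrt{m\ln(1/\delta)}/(\alpha\eta))$ for small $\alpha$ and the usual range of $\delta$ [29]. The dependence on $m$, $\eta$ and $\delta$ is therefore optimal. We make no such claim for $h$ or $\alpha$.

By the Cauchy–Schwarz inequality, accuracy $2^{-h/2}\alpha$ bounds the expected sum of *absolute* errors over all leaves by $\alpha$. For $h=O(\log m)$, this stronger guarantee still takes polynomial time and data.

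Marginals are usually defined on sets of distinct attributes. The next statement covers that convention, which is the setting of [12].

**Corollary 5.9.** Let $1\le h\le m$, with $\eta,\delta$ as above. There is an $(\eta,\delta)$-differentially private algorithm with running time $\mathrm{poly}(n,m,1/\alpha)$ and the following guarantee. If
$$n\ge\frac{\sqrt{m\ln(1/\delta)}}{\eta}\Big(\frac{2h}{\alpha}\Big)^C,$$
then with probability at least $0.9$ its output answers the table on a uniformly random set of $h$ attributes with expected total squared error at most $\alpha^2$. Each entry is computable in expected polynomial time. In particular, monotone $h$-way conjunctions have average error at most $\alpha$.

## 6 Conclusions

A random forest of polynomial size contains, in efficiently usable form, approximate counts for almost every other tree. With calibrated noise, this caps the privacy cost of additional trees and leads to a fully polynomial private release of marginals on average. With too little noise, it exposes every training set.

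Three questions remain open. We do not know the best polynomial exponents. We do not know whether the ratios $\theta$ allow efficient reconstruction without separation. We also do not know what can be recovered efficiently when each leaf publishes only its vote.

---

# Supplementary Material

## 7 Completion and reconstruction errors

### 7.1 Preliminaries

We first prove Theorems 5.1 and 5.2. We write $\mathbb E_i$ for the average over $i\in[n]$.

*Proof of Theorem 5.1.* Fix a round $s$ and put $u_i=V_sz_i^{\otimes s}$. Then $G_s=\mathbb E_i\,u_iu_i^\top$ is positive semidefinite with trace at most 1. Every row $v$ of $P_s$ satisfies $\langle v,G_sv\rangle>\tau$. These rows are orthonormal, so there are at most $1/\tau$ of them, and the algorithm does not abort.

Let $u_i^\perp=(I-P_s^\top P_s)u_i$. Every unit vector $v$ orthogonal to the rows of $P_s$ satisfies $\langle v,G_sv\rangle\le3\tau$. Hence $\mathbb E_i\langle v,u_i^\perp\rangle^2\le3\tau$ for all unit $v$. For any scalars $\zeta_i$, the Cauchy–Schwarz inequality gives
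$$\|\mathbb E_i\,\zeta_iu_i^\perp\|^2=\max_{\|v\|=1}\big(\mathbb E_i\,\zeta_i\langle v,u_i^\perp\rangle\big)^2\le3\tau\,\mathbb E_i\,\zeta_i^2 .$$
Apply this to each coordinate of $z_i^{\otimes(h-s)}$ and sum over the coordinates. Since $\|z_i\|\le1$, we obtain
$$\big\|\mathbb E_i\,u_i^\perp\otimes z_i^{\otimes(h-s)}\big\|^2\le3\tau.\tag{5}$$

Let $\Pi_s=W_s^\top W_s$. This is an orthogonal projection, and so is
$$Q_s=\Pi_{s-1}\otimes I_D-\Pi_s=V_s^\top(I-P_s^\top P_s)V_s .$$
Extend both by the identity on the remaining factors of $(\mathbb R^D)^{\otimes h}$. Since $V_s^\top$ is an isometry, (5) says that $\|Q_sM_h\|^2\le3\tau$. The $Q_s$ telescope to $I-\Pi_t$, so
$$\langle M_h,(I-\Pi_t)M_h\rangle=\sum_{s=1}^t\|Q_sM_h\|^2\le3t\tau .$$

Let $\Pi_t'$ be the same projection acting on factors $t+1,\dots,2t$. It satisfies the same bound, because $M_h$ is symmetric. The two projections commute and their product is $B^\top B$. Therefore
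$$I-B^\top B\preceq(I-\Pi_t)+(I-\Pi_t').$$
By Pythagoras' theorem,
$$\|\hat M-M_h\|^2=\|\hat K-K\|^2+\|(I-B^\top B)M_h\|^2\le\tau+6t\tau\le4h\tau=\alpha^2.\qquad∎$$

Next we bound the variance of the estimate that one tree provides.

**Lemma 7.1.** For $1\le\ell\le h$, the tensor (4) has mean $M_\ell$. For every fixed tensor $A$,
$$\mathbb E\langle Z_\ell,A\rangle^2\le\Big(1+\frac{2^h\sigma^2}{n^2}\Big)\|A\|^2 .$$

*Proof.* Each word occurs with probability $m^{-\ell}$, so $\mathbb EZ_\ell(w)=m^{-\ell/2}p(w)$.

Let $w^i$ be the word formed by the first $\ell$ steps of record $i$, and let $\xi_v$ be the total noise below node $v$. Summing over the records with the fixed label, we have
$$\langle Z_\ell,A\rangle=\frac1n\sum_i m^{\ell/2}A(w^i)+\frac{m^{\ell/2}}n\sum_v\xi_vA(w(v)).$$
The attributes on the path of a fixed record are independent and uniform, so $\mathbb E[m^\ell A(w^i)^2]\le\|A\|^2$. By convexity, the first term has second moment at most $\|A\|^2$.

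Given the tree, the $\xi_v$ are independent and centered, with variance at most $2^h\sigma^2$. Also $\mathbb E\sum_vA(w(v))^2=m^{-\ell}\|A\|^2$. The second term is therefore uncorrelated with the first and has second moment at most $2^h\sigma^2\|A\|^2/n^2$. ∎

**Lemma 7.2.** Suppose that each estimate in Algorithm 1 is obtained by replacing $M_\ell$ with an independent random tensor $\bar Z$. Suppose also that for every fixed $A$,
$$\mathbb E\langle\bar Z-M_\ell,A\rangle^2\le\frac{\beta\tau^4}{4hm^2}\,\|A\|^2 .\tag{6}$$
Then the output is an $\alpha$-synopsis with probability at least $1-\beta$.

*Proof.* Condition on the earlier rounds, and suppose that they did not abort. The next estimate has at most $(2m/\tau)^2$ entries. Each is the inner product of $\bar Z$ with a unit tensor determined by the earlier rounds. The expected squared Euclidean error is thus at most $\beta\tau^2/h$, and symmetrizing does not increase it.

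By Markov's inequality, the error exceeds $\tau$ with probability at most $\beta/h$. Take a union bound over the at most $h$ estimates. The Euclidean norm dominates the operator norm and $\tau^2\le\tau$, so Theorem 5.1 applies. ∎

*Proof of Theorem 5.2.* Each batch has $\lfloor k/h\rfloor\ge k/(2h)$ trees. By Lemma 7.1, condition (6) holds when
$$k\ge\frac{8h^2m^2}{\beta\tau^4}\Big(1+\frac{2^h\sigma^2}{n^2}\Big).$$
Substituting $\tau=\alpha^2/(4h)$ gives the stated bound. ∎

### 7.2 Private release of marginals

*Proof of Theorem 5.8.* Given the earlier outputs, each of $G_s$ and $K$ is an average of $n$ tensors of norm at most 1, one per record. Its $\ell_2$-sensitivity is at most $2/n$. Theorem 3.1 applies with $\rho\le2h/(n\varsigma)^2$.

The assumed bound on $n$ gives $n\ge\sqrt{18h\ln(1/\delta)}/(\eta\varsigma)$, so $\rho\le\eta^2/(9\ln(1/\delta))$. Hence $\rho+2\sqrt{\rho\ln(1/\delta)}\le\eta$, which proves privacy.

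For accuracy, put $a=\sqrt{2\ln(h/\beta)}$. An $N\times N$ standard Gaussian matrix has operator norm at most $2\sqrt N+a$, and a standard Gaussian vector in $\mathbb R^N$ has norm at most $\sqrt N+a$. Each bound fails with probability at most $e^{-a^2/2}=\beta/h$ [30].

The matrix $G_s$ has at most $D/\tau$ rows, and $K$ has at most $D/\tau^2$ entries. With probability at least $1-\beta$, all rounds therefore satisfy
$$\|\hat G_s-G_s\|_{\rm op}\le\varsigma\big(2\sqrt{D/\tau}+a\big)\le\tau,\qquad\|\hat K-K\|\le\varsigma\big(\sqrt D/\tau+a\big)\le\sqrt\tau .$$
Theorem 5.1 completes the proof. ∎

*Proof of Corollary 5.9.* Put $H=2h(1+\ln h)$. The expected number of uniform draws needed to see $h$ distinct attributes is
$$\sum_{i=0}^{h-1}\frac m{m-i}\le\sum_{i=0}^{h-1}\frac h{h-i}\le \frac H2 .$$
With probability at least $1/2$, this happens within $H$ draws. Hence for some $\ell\le H$, a uniform list of length $\ell$ has exactly $h$ distinct entries with probability at least $1/(2H)$. These probabilities can be computed by recursion on the number of draws, so we can find such an $\ell$.

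Apply Theorem 5.8 with order $\ell$, accuracy $\alpha/\sqrt{2H}$ and $\beta=0.1$. To answer the table on a set $S$, draw lists of length $\ell$ until one has exactly $h$ distinct entries. Relabel those entries by a random bijection onto $S$. Distinct cells of the table on $S$ correspond to distinct words on this list, and we answer each cell by the synopsis.

For uniform $S$, the list is a uniform list conditioned on an event of probability at least $1/(2H)$. The expected squared error is therefore at most $\alpha^2$. ∎

### 7.3 Reconstruction from counts

Call a list $J\in[m]^h$ *good* if $\sum_b(n\hat p(J,b)-np(J,b))^2<1/4$. For an $\alpha$-synopsis, Markov's inequality shows that a uniform list fails to be good with probability at most $4n^2\alpha^2$.

**Lemma 7.3.** The exact table on a good list can be computed in time $\mathrm{poly}(n,m,h,1/\alpha)$.

*Proof.* Rounding $n\hat p(J,b)$ gives the true count of any cell, so we only need to locate the nonempty cells. After reordering the bits, (3) has the form $n\hat p(J,b)=A_1(b_1)\cdots A_h(b_h)$. Put $R_h=1$ and
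$$R_{s-1}=\sum_{c\in\{0,1\}}A_s(c)R_sA_s(c)^\top .$$
Define the weight of a prefix $b_1,\dots,b_s$ as the sum of $(n\hat p)^2$ over its extensions. It equals $aR_sa^\top$, where $a=A_1(b_1)\cdots A_s(b_s)$.

Every prefix of a nonempty cell has weight above $1/4$, and the total weight is at most $(n+1/2)^2$. Extending only the prefixes of weight above $1/4$ thus finds every nonempty cell and keeps at most $(2n+1)^2$ prefixes per level. We stop if this limit is exceeded. ∎

The next lemma uses the partial identifiers of [18].

**Lemma 7.4.** A multiset of at most $n$ strings of length $L$ can be recovered in time $\mathrm{poly}(n,L)$, given access to the exact counts of conjunctions of at most $d+1$ literals.

*Proof.* We recover the multiset of prefixes one position at a time, starting with the count of the empty conjunction. Suppose that the prefixes of length $s$ are known. Call a prefix *resolved* once we know how many of its copies continue with a 1.

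Start with the set of distinct unresolved prefixes. While it has more than one member, choose a position on which its members disagree and keep the smaller side. Each step at least halves the set. Since $n<2^{d+1}$, we obtain a conjunction $F$ of at most $d$ literals satisfied by exactly one unresolved prefix.

Ask for the count of "$F$ and bit $s+1$ equals 1". Subtracting the contributions of the resolved prefixes that satisfy $F$ resolves one more prefix. At most $n$ repetitions complete position $s+1$. ∎

*Proof of Theorem 5.3.* Divide the $T+1$ positions of $(J,j)$ into blocks of size at most $g=\lfloor h/(d+1)\rfloor$. Use $N=\max\{d+1,\lceil(T+1)/g\rceil\}$ blocks, some of which may be empty. Since $g\ge h/(2(d+1))$, the number of ways to choose $d+1$ blocks is
$$R=\binom N{d+1}\le\Big(e+\frac{2e(T+1)}h\Big)^{d+1}\le\Big(2+\frac{\log n}{\epsilon h}\Big)^{O(\log n)}.$$

Run Algorithm 1 with $\alpha^2=1/(160\,mRn^2)$ and $\beta=1/40$. By Theorem 5.2 this needs $O(m^6h^6n^8R^4(1+2^h\sigma^2))$ trees, which the hypothesis provides.

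For each $j$ and each choice of $d+1$ blocks, take the corresponding sublist of $(J,j)$ and pad it to length $h$ with fresh uniform attributes. If $j$ were uniform, this would be a uniform list. Summing over $j$ and over the choices of blocks, the probability that any of these lists is not good is at most
$$mR\cdot4n^2\alpha^2=1/40 .$$

Suppose that all of them are good. Lemma 7.3 gives their exact tables. Every set of at most $d+1$ positions lies in some $d+1$ blocks, so these tables answer all queries of Lemma 7.4. We obtain the table on $(J,j)$ for every $j$. In particular, we know the size and the mean vector $\bar x$ of each group of records that agree on $J$.

Two records at distance above $\epsilon m/2$ agree on $J$ with probability at most $e^{-\epsilon T/2}\le1/(10n^2)$. Hence, except with probability $1/20$, every group has diameter at most $\epsilon m/2$. Each member $x$ of a group then satisfies $\|x-\bar x\|_1\le\epsilon m/2$.

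The majority can differ from $x$ at attribute $j$ only if $|x_j-\bar x_j|\ge1/2$. It therefore differs from $x$ in at most $\epsilon m$ attributes. Under the separation assumption, each group consists of copies of one record, so the output is exact.

Over both labels, the failure probability is at most $2(1/40+1/40+1/20)=1/5$. ∎

*Proof of Corollary 5.6.* Take $h=\lceil\log n/\epsilon\rceil+1$, so that $\mu m\ge2h$. With probability at least $1/2$, a sample reveals at least $h$ coordinates. This event is independent of the string.

For such a sample, draw a uniform list of length $h$. Replace its distinct entries by distinct revealed coordinates chosen at random. The result is a uniform list $J$, independent of the string $x$, together with the bits $x_J$.

Let $w$ be the first $\ell$ letters of $(J,x_J)$. The tensor $m^{\ell/2}e_w$ has mean $M_\ell$ and second moment at most 1 in every unit direction. It can therefore replace (4) in the proof of Theorem 5.3. For this $h$ we have $R=n^{O(1)}$, so every step takes polynomial time. ∎

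### 7.4 Reconstruction from ratios

*Proof of Theorem 5.5.* By symmetry, it suffices to recover the positive records. Let $\mathbb E_{c,c'}$ denote expectation for a leaf with $c$ positive and $c'$ negative records. We construct a function $\psi$ with
$$\mathbb E_{0,0}\,\psi(\theta)=\mathbb E_{0,1}\,\psi(\theta)=0,\qquad\mathbb E_{1,0}\,\psi(\theta)=1,\qquad|\mathbb E_{c,c'}\,\psi(\theta)|=O(n^2),\tag{7}$$
and with variance $O(\lambda^4)$ for all counts. For $\lambda=0$, take $\psi(\theta)=\mathbf 1\{\theta=1\}$.

For $\lambda\ge4$, put $a=1/\lambda$ and divide both noisy counters by $\lambda$. On $[0,\infty)$, a rescaled counter with true value $c$ has density
$$\tfrac12e^{-|s-ac|}=\tfrac12e^{ac}e^{-s}-\sinh(ac-s)\,\mathbf 1\{s<ac\}.\tag{8}$$
If $U,V$ are independent standard exponentials, then $U/(U+V)$ is uniform. Thus $\theta$ is uniform in an empty leaf.

For counts $(1,0)$, let $U$ be the rescaled positive counter. For $0<u<1$, put $\kappa=(1-u)/u$. Conditioning on $U$ and using (8) gives
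$$I(u):=u-\mathbb P(\theta\le u)=-\tfrac12\,\mathbb E\big[(e^{-\kappa U}-u)\mathbf 1\{U\ge0\}\big]=\tfrac12\int_0^a\sinh(a-s)(e^{-\kappa s}-u)\,ds .$$
On $[0,1/4]$ we have $e^{-s/2}>2/3$ and $e^{-2s}-e^{-s/2}+1/3\ge1/20$. Hence both numbers $I_\pm=I(1/3)\pm I(2/3)$ are at least $a^2/80$.

Put $\phi_1=\mathbf 1\{\theta\le1/3\}-1/3$ and $\phi_2=\mathbf 1\{\theta\ge2/3\}-1/3$. For counts $(1,0)$ their means are $-I(1/3)$ and $I(2/3)$. For counts $(0,1)$ the two means are exchanged. Therefore
$$\psi=\frac{\phi_2-\phi_1}{2I_+}-\frac{\phi_1+\phi_2}{2I_-}$$
satisfies the three equalities in (7), and $\|\psi\|_\infty=O(\lambda^2)$. This gives the variance bound, and it gives the last bound in (7) when $\lambda\le n$.

When $\lambda>n$, the second term of (8) has mass $\cosh(ac)-1=O(a^2n^2)$, and the first has mass $O(1)$. The law of $\theta$ is then a multiple of the uniform law plus a signed measure of total variation $O(a^2n^2)$. Since $\int_0^1\psi=0$, the last bound in (7) follows again.

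Now use $\psi(\theta)$ as the reported count in (4). It equals the true positive count, plus centered noise of variance $O(\lambda^4)$, plus a bias. The bias is $O(n^2)$ and vanishes unless the leaf holds at least two records. Its contribution to $\langle Z_\ell,A\rangle$ is at most
$$O(n)\sum_{i=1}^n\mathbf 1\{\text{record }i\text{ shares its leaf}\}\;m^{\ell/2}|A(w^i)|$$
in absolute value. This quantity has second moment $O(n^4)\|A\|^2$.

A given record shares its leaf with probability at most $ne^{-\epsilon h}$. By the Cauchy–Schwarz inequality, the same quantity has mean $O(n^{5/2}e^{-\epsilon h/2})\|A\|$. A batch average therefore satisfies
$$\mathbb E\langle\bar Z-M_\ell,A\rangle^2\le O\Big(\frac{h(n^4+2^h\lambda^4)}k+n^5e^{-\epsilon h}\Big)\|A\|^2 .\tag{9}$$

Here $h\ge T+1$, so $R=n^{O(1)}$ in the proof of Theorem 5.3. With the parameters used there, the coefficient required in (6) is at least $(nmh)^{-C_0}$ for an absolute constant $C_0$. For large $C$, the hypotheses on $h$ and $k$ make the coefficient in (9) smaller than this. Lemma 7.2 supplies the synopsis, and the rest of that proof is unchanged. ∎

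### 7.5 Lower bounds

*Proof of Theorem 5.4.* In each part we construct two datasets with all labels positive. Some record of the second is at distance more than $2\epsilon m$ from every record of the first. No output is then an $\epsilon$-reconstruction of both, so the two laws of the forest must have total variation distance at least $1/3$.

*Part 1.* Take the $2^d$ even strings and the $2^d$ odd strings in $\{0,1\}^{d+1}$. Add $n-2^d$ zero strings to each family. Repeat every coordinate $\lfloor m/(d+1)\rfloor$ times and set the remaining attributes to zero.

An odd string now differs from every record of the first dataset in more than $2\epsilon m$ attributes. Yet both parity classes are uniform on any $d$ coordinates. If $h\le d$, every tree has the same counts on the two datasets.

*Part 2.* The binary entropy of $0.1$ is below $1/2$. Hence fewer than $2^d$ vectors in $\mathbb F_2^{2d}$ have weight at most $d/5$. A uniformly random $d\times2d$ matrix annihilates a given nonzero vector with probability $2^{-d}$. So there is a matrix $\Gamma$ in which every set of at most $d/5$ columns is linearly independent. By the same count, some $v\in\mathbb F_2^{2d}$ is at distance more than $d/5$ from every word $u\Gamma$.

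Take the multisets $\{u\Gamma\}$ and $\{u\Gamma+v\}$ with $u\in\mathbb F_2^d$, and add $n-2^d$ zero strings to each. Repeat every coordinate $\lceil10\epsilon m/d\rceil$ times. This uses at most $40\epsilon m\le m$ attributes, which we call *active*. Set the others to zero. The record obtained from $v$ is at distance more than $2\epsilon m$ from every record of the first dataset.

A leaf whose path makes at most $d/5$ active tests has the same count in both datasets. This proves $h>d/5$.

Let $q$ be the probability that a random tree has different exact counts on the two datasets. For this to happen, the path of one of the $2n$ records must make more than $d/5$ active tests. The bound $\mathbb P(\mathrm{Bin}(h,\pi)\ge r)\le(eh\pi/r)^r$ gives
$$q\le\min\Big\{1,\ 2n\Big(\frac{544\,\epsilon h}d\Big)^{d/5}\Big\}.\tag{10}$$
Coupling the trees and the noise shows that $kq\ge1/3$.

Now let $\sigma>0$, and let $\lambda=\sigma/\sqrt2$ be the Laplace scale. Two Laplace laws whose means differ by $\Delta$ have Kullback–Leibler divergence
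$$|\Delta|/\lambda+e^{-|\Delta|/\lambda}-1\le\Delta^2/\sigma^2 .$$
In any tree, the squared differences of the counts sum to at most $2n^2$. The divergence between the two forests is therefore at most $2n^2kq/\sigma^2$. Pinsker's inequality requires it to be at least $2/9$, so $\sigma^2\le9n^2kq$.

Together with $1\le3kq$, this gives $1+\sigma^2\le12n^2kq$, which also holds for $\sigma=0$. Substituting (10) proves the stated bound. ∎
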